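\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\pop}{\operatorname{pop}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\unit}{\mathbf{e}}

\title[Polynomial-time sampling of districting maps]{Polynomial-time sampling of districting maps with a subcritical boundary score on planar graphs without bottlenecks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ensemble analysis of a districting plan calls for samples from a Gibbs measure that penalizes boundary length and requires connected districts of nearly equal population. We give a polynomial-time approximate sampler for such measures when the number of districts is fixed. It applies to every 2-connected plane graph on $n$ precincts that has bounded degrees and bounded inner faces, obeys a Euclidean isoperimetric inequality, and admits one balanced plan with $O(\sqrt n)$ cut edges. Populations (polynomially bounded) and edge costs (bounded) may vary across the map. The costs must make self-avoiding walk on the dual graph subcritical, and the guarantee excludes a set of population tolerances of arbitrarily small prescribed measure. On square grids with variable costs the threshold is sharp: once costs below the logarithm of the connective constant are allowed, no such sampler exists unless $\mathrm{NP}=\mathrm{RP}$. The sampler covers instances on which every single node flip chain, reversible or not, needs exponential time.
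\end{abstract}

\maketitle

\section{Introduction}

A districting plan is commonly judged by comparing it with an ensemble of plans drawn from a distribution that expresses non-partisan criteria. In the approach of \cite{NC,HMSW}, this distribution is a Gibbs measure $\pi\propto e^{-J}$ on partitions of a precinct graph into connected districts. The score $J$ charges for long boundaries and for unequal populations. Any conclusion drawn from the ensemble depends on being able to sample $\pi$.

Herschlag, Mattingly, Sachs and Wyse \cite{HMSW} attack this problem by adding momenta to the single node flip chain. Their test case is a square lattice with two districts, a hard population tolerance and a unit cost for each cut edge. They observe that a non-reversible flow moves between the meta-stable states of this model more often than reversible chains do. Momenta cannot widen a bottleneck of the state graph, however \cite{CLP}, and for large costs this very model has an exponentially narrow one (Proposition~\ref{prop:flip}). The underlying question is whether measures of this kind can be sampled efficiently by any method, on maps that have no lattice structure.

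Some hypotheses are needed. Najt, DeFord and Solomon \cite{NDS} prove that sampling connected partitions of planar graphs is intractable, with or without a balance constraint. Dynamic programming algorithms \cite{CKM,CM,CKMS} and the Glauber dynamics of Frieze and Pegden for small districts \cite{FP} have running times exponential in a width parameter, which is of order $\sqrt n$ on a grid with $n$ vertices. Pegden and Sevekari \cite{PS} sample lattice paths of length $\ell+O(\ell^{1-c})$ between points at distance $\ell$, whereas a fixed cost per edge allows an excess of order $\ell$. Cannon, Pegden and Tucker-Foltz \cite{CPT} give a polynomial-time sampler for a fixed number of balanced districts on grids and grid-like graphs. Its target is the spanning tree distribution associated with recombination \cite{DDS}, which does not let the user prescribe a boundary score.

In this article we give a polynomial-time sampler for the boundary-length Gibbs measure on a general class of planar maps (Theorem~\ref{thm:main}). The number of districts is fixed, and the map must have bounded local geometry, no bottlenecks, and at least one compact balanced plan. The edge costs must be subcritical for self-avoiding walk, and a small set of population tolerances is excluded. No symmetry, periodicity or scaling limit is assumed. We know of no earlier polynomial-time sampler for these measures in this generality. We also show that on square grids with variable costs the boundary of tractability lies exactly at the connective constant, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:hard}).

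Section~\ref{sec:expo} describes the method informally. Section~\ref{sec:model} defines the model and states the results. Section~\ref{sec:geometry} describes the boundaries of a typical plan, and Section~\ref{sec:sampler} turns this description into an algorithm. The longer proofs are collected in Appendix~\ref{sec:proofs}.

\section{Exposition of the main algorithm}\label{sec:expo}

The algorithm builds the district boundaries directly. These are a bounded number of long self-avoiding curves, which must avoid each other and enclose the right populations. They may run side by side over long distances, so drawing them independently and rejecting collisions need not work.

We first show that the boundaries of a typical plan are sparse: every ball of radius $r\gtrsim\log n$ contains $O(r)$ boundary edges. A ball that contains more must contain a long detour, and erasing the detour gains a factor exponential in its length. This is a probabilistic version of the density bound for quasiminimal surfaces \cite{DS}. Two obstacles are specific to districting. The first is that erasing a detour may disconnect districts that pass through it in thin corridors. We show that boundedly many corridors restore connectivity, and that all of them fit next to the shortcut. The second is that erasing a detour moves population, and may violate the tolerance $\delta$. The partition function is monotone in $\delta$, so for most $\delta$ a small violation is worth little. This use of monotonicity resembles Struwe's trick in the calculus of variations \cite{Struwe}.

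We then show that every sparse plan can be cut recursively along metric spheres, so that each piece is described by $O(1)$ spheres and is entered by $O(1)$ boundary edges. There are only polynomially many such pieces, and a dynamic program over them generates all sparse plans. This step is related to the dissections of Arora \cite{Arora} and Mitchell \cite{Mitchell} in geometric optimization, and to the fact that graphs of linear growth have bounded treewidth \cite{Campbell}. In our setting the plan cannot be altered to fit the dissection, and no coordinates are available. A plan is generated once for each way of cutting it. The approximate counting theorem of Meel and de Colnet \cite{MdC} removes this multiplicity.

\section{The model and the main results}\label{sec:model}

\subsection{Plans and their distribution}

The precinct graph $G=(V,E)$ is a simple 2-connected plane graph with $n$ vertices. A vertex on the outer face is a \emph{border precinct}. For $U\subset V$, let $\partial U$ be the set of edges with exactly one endpoint in $U$.

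Each precinct carries a vector $q(v)$ of $d$ non-negative integers. The first entry is its population $\pop(v)$. The others, which may count votes or members of a group, are at most $\pop(v)$. We extend $q$ and $\pop$ additively to sets, and put $P=\pop(V)>0$ and $p(U)=\pop(U)/P$.

Fix $k\ge2$. A \emph{plan} is a map $\xi:V\to\{1,\dots,k\}$ whose districts $D_i=\xi^{-1}(i)$ are non-empty and connected. Its \emph{cut set}, \emph{tally} and \emph{deviation} are
\[
\Gamma(\xi)=\{uv\in E:\xi(u)\ne\xi(v)\},\qquad
\tau(\xi)=\big(q(D_i)/P\big)_{i\le k},\qquad
\dev(\xi)=\max_i|k\,p(D_i)-1|.
\]
Each edge has a weight $x_e\in(0,1]$, that is, a cost $\log(1/x_e)$. We write $x(F)=\prod_{e\in F}x_e$. Given a function $\Psi$ on $\{0,1/P,\dots,1\}^{k\times d}$, the score and weight of a plan are
\[
J(\xi)=\sum_{e\in\Gamma(\xi)}\log\frac1{x_e}+\Psi(\tau(\xi)),\qquad w(\xi)=e^{-J(\xi)}.
\]
For a population tolerance $\delta$, the target measure is
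\[
\pi_\delta(\xi)=\frac{w(\xi)\,\mathbf 1\{\dev(\xi)\le\delta\}}{Z(\delta)},\qquad
Z(\delta)=\sum_{\dev(\xi)\le\delta}w(\xi).
\]
An \emph{instance} lists $G$, $q$, the weights $x_e$ and the values of $e^{-\Psi}$, the last two as rational numbers. The tolerance matters only through the integer $\lfloor\delta P\rfloor$, and it is given to an algorithm in that form.

\subsection{Assumptions on the map and the score}

Fix a constant $A\ge3$, and let $0\le\delta_0<1/2$.

\begin{assumption}\label{as:map}\leavevmode
\begin{enumerate}[(i)]
\item Every vertex and every inner face is incident with at most $A$ edges. Moreover $d\le A$ and $P\le n^A$.
\item If $p(U)\le1/2$, or if $U$ contains no border precinct, then
\begin{equation}\label{eq:iso}
p(U)\le A\,|\partial U|^2/n .
\end{equation}
\item Some plan has deviation at most $\delta_0$ and at most $A\sqrt n$ cut edges.
\end{enumerate}
\end{assumption}

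Condition (ii) is what we mean by a map without bottlenecks. The plan in (iii) need not be known to the algorithm.

We identify the edges of $G$ with those of its dual $G^*$. Let $H$ be the connected graph obtained from $G^*$ by deleting the outer face. A \emph{strand} is a walk $\gamma$ in $G^*$ with $|\gamma|\ge1$ distinct edges, whose interior vertices are distinct inner faces.

\begin{assumption}\label{as:score}\leavevmode
\begin{enumerate}[(i)]
\item For every edge $e$ we have $x_e\ge1/A$ and
\begin{equation}\label{eq:sub}
\sum_{\gamma\text{ strand with first edge }e}x(\gamma)\,e^{|\gamma|/A}\le A .
\end{equation}
\item For all $\tau,\tau'$ we have $|\Psi(\tau)-\Psi(\tau')|\le A\sqrt n\,\|\tau-\tau'\|_\infty$.
\end{enumerate}
\end{assumption}

We call weights that satisfy \eqref{eq:sub} \emph{subcritical}. Condition (ii) lets $\Psi$ be of the same order as the boundary term. It allows, for example, $\sqrt n$ times a sum of squared population deviations.

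\begin{remark}\label{rem:examples}
If all inner faces are triangles, at most $2^{\ell}$ strands of length $\ell$ start with a given edge. Then \eqref{eq:sub} holds, with $A$ depending on $x$, whenever all $x_e\le x<1/2$. On a square grid it holds whenever all $x_e\le x<1/\mu$, where $\mu$ is the connective constant of $\ZZ^2$ \cite{MS}. Since $\mu<2.68<e$ \cite{PT}, this includes the unit cost used in \cite{HMSW}. Square grids of even side with unit populations satisfy Assumption~\ref{as:map} with $\delta_0=0$ and an absolute constant $A$; see \cite{BL} for the isoperimetric inequality.
\end{remark}

\subsection{Statement of the results}

\begin{theorem}\label{thm:main}
Fix $k$, $A$ and $\eta>0$. There is a randomized algorithm that takes an instance, a tolerance $\delta$ and an accuracy $\varepsilon\in(0,1)$, runs in time polynomial in the input length and $1/\varepsilon$, and has the following property. For every instance satisfying Assumptions~\ref{as:map} and~\ref{as:score}, there is a set $\mathcal E$ of Lebesgue measure at most $\eta$ such that for all $\delta\in[\delta_0,1/2]\setminus\mathcal E$ and all $\varepsilon$ the algorithm returns
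\begin{enumerate}[(a)]
\item a sample whose law is within total variation distance $\varepsilon$ of $\pi_\delta$, and
\item a number that lies in $(1\pm\varepsilon)Z(\delta)$ with probability at least $1-\varepsilon$.
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{sec:sampler}. By Remark~\ref{rem:examples}, the theorem applies to square grids of even side with unit populations and arbitrary weights in $[1/20,x]$, provided $x<1/\mu$. This threshold cannot be raised.

\begin{theorem}\label{thm:hard}
Fix a rational $x\in(1/\mu,1]$ and $\delta_0\in(0,1/2)$. Consider square grids of even side with unit populations, $k=2$, $\Psi=0$ and weights $x_e\in\{1/20,x\}$. Suppose that a randomized polynomial-time algorithm samples within total variation distance $1/4$ of $\pi_\delta$, on every such instance, for at least one $\delta\in[\delta_0,1/2]$. Then $\mathrm{NP}=\mathrm{RP}$.
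\end{theorem}

Finally, a standard bottleneck argument shows that single node flips cannot achieve Theorem~\ref{thm:main}, whatever flows, momenta or tempered proposals are used.

\begin{proposition}\label{prop:flip}
Take the $N\times N$ grid with $N$ even, unit populations, $k=2$, $\Psi=0$, $\delta\le1/10$ and $x_e=e^{-b}$, where $b\ge5$. Let $(\xi_t)$ be a stationary process with marginal $\pi_\delta$ that relabels at most one precinct per step. The probability that a given corner precinct is relabeled during the first $T$ steps is at most $C_b\,Te^{-N/5}$, where $C_b$ depends only on $b$.
\end{proposition}

The corner has each label with probability $1/2$, so such a process needs exponential time to forget its initial plan. Theorem~\ref{thm:hard} and Proposition~\ref{prop:flip} are proved in Appendix~\ref{sec:proofs}.

\section{The boundaries of a typical plan}\label{sec:geometry}

Throughout this section Assumptions~\ref{as:map} and~\ref{as:score} hold. Call a tolerance $\delta\ge\delta_0$ \emph{$\Lambda$-regular} if
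\begin{equation}\label{eq:regular}
Z(\delta+s)\le e^{\Lambda\sqrt n\,s}\,Z(\delta)\qquad\text{for all }s\ge0 .
\end{equation}

\begin{lemma}\label{lem:regular}
There is $L=L(k,A)\ge1$ such that $\pi_\delta(|\Gamma|>Ls)\le e^{-2s}$ for all $\delta\ge\delta_0$ and $s\ge\sqrt n$. There is $\Lambda=\Lambda(k,A,\eta)$ such that the tolerances $\delta\ge\delta_0$ that are not $\Lambda$-regular form a set of measure at most $\eta$.
\end{lemma}

This is the set $\mathcal E$ of Theorem~\ref{thm:main}. Let $B(f,r)$ be the closed ball of radius $r$ in the graph metric of $H$. Let $X(\xi)$ be the set of inner faces incident with an edge of $\Gamma(\xi)$. We call $\xi$ \emph{$(K,\rho)$-sparse} if
\begin{equation}\label{eq:sparse}
|X(\xi)\cap B(f,r)|\le Kr\qquad\text{for all inner faces $f$ and all integers }r\ge\rho .
\end{equation}

\begin{theorem}\label{thm:sparse}
There is $K=K(k,A,\Lambda)$ such that, for every $\Lambda$-regular $\delta\in[\delta_0,1/2]$ and every integer $\rho\ge\log n$,
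\[
\pi_\delta\big(\xi\text{ is $(K,\rho)$-sparse}\big)\ge1-e^{-\rho}.
\]
\end{theorem}

Both statements are proved in Appendix~\ref{sec:proofs}.

\section{Construction of the sampler}\label{sec:sampler}

\subsection{A circuit that generates the sparse plans}

A \emph{decomposable circuit}, or DNNF, is a circuit of AND and OR gates whose inputs are literals, and in which the subcircuits feeding any AND gate use disjoint sets of variables. Its \emph{models} are its satisfying assignments. A model, if one exists, can be found in polynomial time by one pass through the gates.

\begin{theorem}[Meel and de Colnet {\cite[Theorem 2 and Corollary 2]{MdC}}]\label{thm:MdC}
Let a decomposable circuit have size $s$ and $M\ge1$ models. In time $\mathrm{poly}(s,1/\varepsilon,\log(1/\varepsilon'))$ one can compute a number that lies in $(1\pm\varepsilon)M$ with probability at least $1-\varepsilon'$. There is also a sampler with running time $\mathrm{poly}(s,1/\varepsilon)$ that reports failure with probability at most $1/100$ and, conditionally on not failing, returns each model with probability in $(1\pm\varepsilon)/M$.
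\end{theorem}

Fix an orientation $(u,v)$ of each edge. The \emph{record} of a plan assigns the pair $(\xi(u),\xi(v))$ to each cut edge and a blank to every other edge. It determines the plan. Write $x_e=a_e/a_e'$ with positive integers $a_e,a'_e$. To each edge we allot Boolean variables that encode its entry in a record and, in binary, an auxiliary integer $m_e\ge0$.

\begin{theorem}\label{thm:circuit}
Fix $k$, $A$ and $K$, and let Assumption~\ref{as:map}(i) hold. Given a tally $\tau$ and a power of two $\rho\ge2$, one can construct, in time $e^{O(\rho)}$ times a polynomial in the input length, a decomposable circuit with the following property. There is a set $\Xi_\tau$ of plans with tally $\tau$, containing all $(K,\rho)$-sparse plans with that tally, such that the models are exactly the pairs $(\text{record of }\xi,\,(m_e)_{e\in E})$ with
\[
\xi\in\Xi_\tau,\qquad m_e<a_e\ \text{ for }e\in\Gamma(\xi),\qquad m_e<a'_e\ \text{ for }e\notin\Gamma(\xi).
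\]
\end{theorem}

The proof is in Appendix~\ref{sec:proofs}. Each $\xi\in\Xi_\tau$ corresponds to exactly $x(\Gamma(\xi))\prod_ea'_e$ models.

\subsection{The algorithm}

Take $\Lambda$ from Lemma~\ref{lem:regular} and $K$ from Theorem~\ref{thm:sparse}.

\begin{algo}\leavevmode
\begin{enumerate}[1.]
\item Let $\rho$ be the least power of two with $\rho\ge\log(10n/\varepsilon)$.
\item Construct the circuit of Theorem~\ref{thm:circuit} for every tally $\tau$ allowed by $\delta$.
\item Estimate the number of models of each circuit to relative error $\varepsilon/10$. Multiply the estimate by $e^{-\Psi(\tau)}/\prod_ea_e'$ and call the result $\widehat Z_\tau$. Return $\sum_\tau\widehat Z_\tau$.
\item Choose $\tau$ with probability proportional to $\widehat Z_\tau$. Sample a model of its circuit with accuracy $\varepsilon/10$, and return the corresponding plan.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
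There are at most $(P+1)^{kd}$ tallies, and $e^{O(\rho)}=(n/\varepsilon)^{O(1)}$. So the running time is polynomial. By Theorem~\ref{thm:MdC} and repetition, we can arrange that with probability at least $1-\varepsilon/10$ all estimates in step 3 are accurate and step 4 does not fail.

Let $\delta$ be $\Lambda$-regular, and let $\Xi'$ be the union of the sets $\Xi_\tau$ in step 2. Every plan in $\Xi'$ has deviation at most $\delta$, and $\pi_\delta(\Xi')\ge1-\varepsilon/10$ by Theorem~\ref{thm:sparse}. With exact counts and exactly uniform models, step 3 would return $\pi_\delta(\Xi')Z(\delta)$ and step 4 would sample $\pi_\delta(\,\cdot\mid\Xi')$. The errors listed above add up to less than $\varepsilon$.
\end{proof}

\section*{Discussion}

Theorem~\ref{thm:main} and Proposition~\ref{prop:flip} show that meta-stability of the kind seen in \cite{HMSW} does not make the target measure intractable. Theorem~\ref{thm:hard} identifies a mechanism that does: supercritical parts of the map attract the boundary and force it to solve a routing problem.

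The result has four limitations. The degree of the polynomial grows rapidly with $k$, $A$ and $1/\eta$, so the algorithm is not a practical replacement for Markov chain methods. We do not know whether the exceptional set $\mathcal E$ can be removed, and we give no test of whether a particular tolerance avoids it. Our scores are linear in boundary length, which leaves out sums of isoperimetric ratios and penalties for split counties. Lastly, Theorem~\ref{thm:hard} uses two different edge weights, and says nothing about a grid with one common supercritical weight.

\appendix
\section{Proofs}\label{sec:proofs}

In the first two subsections, $C$ denotes constants that depend only on $k$, $A$ and, once it has been chosen, $\Lambda$. Subtracting a constant from $\Psi$ changes neither $\pi_\delta$ nor \eqref{eq:regular}, so there we assume $0\le\Psi\le A\sqrt n$.

\subsection{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

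We begin by describing a cut set $\Gamma$ as a subgraph of $G^*$. It has no vertex of degree one, because the label cannot change exactly once around a face. By planar duality, the number of components of $G-\Gamma$ is one more than the cycle rank of $\Gamma$, so this rank is $k-1$. If $\Gamma$ has $c_0$ components, then $\sum_f(\deg_\Gamma f-2)=2(k-1-c_0)$, where $f$ runs over the vertices of $\Gamma$.

Declare the following to be \emph{nodes}: the outer face, all vertices of degree at least three, and one vertex in each component that has no node yet. The degrees of the nodes add up to at most $6(k-1-c_0)+2c_0+2\le6k$. The nodes therefore cut $\Gamma$ into at most $3k$ strands, which we call \emph{arcs}. There are at most $3k$ inner nodes, so $X(\xi)$ is covered by at most $6k$ paths of $\Gamma$ lying in $H$, some of them single vertices.

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
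A cut set determines the plan up to $k!$ relabelings. Summing over the arcs with \eqref{eq:sub} gives
\[
\sum_{\text{all plans }\xi}w(\xi)\,e^{|\Gamma(\xi)|/A}\le k!\,(1+A|E|)^{3k}\le n^C .
\]
Assumption~\ref{as:map}(iii) gives $Z(\delta_0)\ge e^{-C\sqrt n}$. Hence $\pi_\delta(|\Gamma|>\ell)\le e^{C\sqrt n-\ell/A}$, which proves the first claim.

The same two bounds show that the non-decreasing, right-continuous function $\log Z$ increases by at most $C\sqrt n$ on $[\delta_0,\infty)$. Thus $\log Z(\delta+s)-\log Z(\delta)=\nu((\delta,\delta+s])$ for a measure $\nu$ of mass at most $C\sqrt n$. Where \eqref{eq:regular} fails, the Hardy--Littlewood maximal function of $\nu$ exceeds $\Lambda\sqrt n/2$. By the weak-type maximal inequality, this happens on a set of measure at most $6C/\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}

The main ingredient is a deterministic lemma. Given a piece $\alpha$ of boundary and a shortcut $\sigma$, it produces a plan that gains cut edges only near $\sigma$ and loses many elsewhere. We state it now and prove it after the theorem.

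\begin{lemma}\label{lem:surgery}
Let $L\ge1$ and $0<\theta\le1/2$. There are $c,r_1>0$, depending only on $k,A,L,\theta$, with the following property. Let $\xi$ be a plan with cut set $\Gamma$, such that $\dev(\xi)\le1/2$ and $|\Gamma|\le L\sqrt n$. Let $\alpha\subset\Gamma$ and $\sigma$ be paths in $H$ with the same ends, such that $|\alpha|+|\sigma|+1\le c\sqrt n$. Let $W$ be the set of precincts on the faces visited by $\sigma$. Let $E_\sigma$ be the set of edges with an endpoint within distance $r_1$ of $W$ in $G$. Then there are a plan $\xi'$, with cut set $\Gamma'$, and a set $U\subset V$ such that
\begin{enumerate}[(a)]
\item $\xi'=\xi$ outside $U$, and $p(U)\le\theta$;
\item $\Gamma'\subset\Gamma\cup E_\sigma$;
\item the set $Y=\Gamma\setminus(\Gamma'\cup E_\sigma)$ satisfies $\max(|\alpha|,|\partial U|)\le k|Y|+|E_\sigma|$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
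Take $L$ from Lemma~\ref{lem:regular}. If $\rho>\sqrt n$, then $|X(\xi)|\le|\Gamma|\le L\rho$ with probability at least $1-e^{-2\rho}$, and we are done. So assume $\rho\le\sqrt n$. Choose $\theta\le 1/2$ so small that
\begin{equation}\label{eq:theta}
(A+k\Lambda)\,k\sqrt{A\theta}\le\frac1{2A},
\end{equation}
and take $c$ and $r_1$ from Lemma~\ref{lem:surgery}. Since degrees are bounded, $|E_\sigma|\le C(|\sigma|+1)$. We may assume $c\sqrt n\ge4$, because bounded $n$ is covered by enlarging $K$.

Let $K_0$ be a large constant and let $r\ge\rho$ be an integer. Call a plan with $\dev(\xi)\le\delta$ \emph{$r$-bad} if it satisfies the hypotheses of Lemma~\ref{lem:surgery} for some $\alpha,\sigma$ with $|\sigma|\le2r$ and $|\alpha|\ge K_0r$. For every $r$-bad plan fix one such pair, together with the resulting $\xi'$, $U$ and $Y$.

\emph{The weight of bad plans with given $\sigma$ and $Y$.} By (a), (c) and \eqref{eq:iso},
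\[
p(U)\le\sqrt{\theta}\sqrt{p(U)}\le s:=\sqrt{A\theta/n}\,\big(k|Y|+|E_\sigma|\big).
\]
Hence $\dev(\xi')\le\delta+ks$ and $\|\tau(\xi)-\tau(\xi')\|_\infty\le s$. By (b), $\Gamma\setminus E_\sigma$ is the disjoint union of $Y$ and $\Gamma'\setminus E_\sigma$. Therefore
\[
w(\xi)\le x(Y)\,A^{|E_\sigma|}\,e^{A\sqrt n\,s}\,w(\xi').
\]
Given $\sigma$, $Y$ and $\xi'$, there are at most $k!\,2^{|E_\sigma|}$ choices for $\xi$. We sum over $\xi'$ and use \eqref{eq:regular} and \eqref{eq:theta}. The bad plans with given $\sigma$ and $Y$ then have probability at most
\begin{equation}\label{eq:peierls}
e^{Cr}x(Y)\,e^{(A+k\Lambda)\sqrt n\,s}\le e^{Cr}x(Y)\,e^{|Y|/(2A)}\le e^{Cr-K_0r/(2Ak)}\,x(Y)\,e^{|Y|/A}.
\end{equation}
The last step uses $k|Y|\ge K_0r-|E_\sigma|$, and $C$ does not depend on $K_0$.

\emph{The sum over $Y$ and $\sigma$.} Orient the arcs of $\Gamma$, and split $Y$ into maximal runs along them. Each run is a strand, and at most $3k$ runs begin at a node. Any other run begins at an inner face of $\Gamma$-degree two whose second $\Gamma$-edge is not in $Y$. This face is incident with an edge of $E_\sigma$, since otherwise (b) would give it degree one in $\Gamma'$. So these runs start with distinct edges from a set of at most $2A|E_\sigma|$ edges determined by $\sigma$. By \eqref{eq:sub},
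\[
\sum_Yx(Y)\,e^{|Y|/A}\le(1+A|E|)^{3k}(1+A)^{2A|E_\sigma|}\le n^Ce^{Cr}.
\]
There are at most $2nA^{2r+1}$ choices of $\sigma$, and $r\ge\log n$. For $K_0$ large, \eqref{eq:peierls} thus gives $\pi_\delta(r\text{-bad})\le e^{-3r}$.

\emph{Conclusion.} With probability at least $1-e^{-2\sqrt n}-\sum_{r\ge\rho}e^{-3r}\ge1-e^{-\rho}$, we have $|\Gamma|\le L\sqrt n$ and the plan is not $r$-bad for any $r\ge\rho$. On this event, cover $X(\xi)$ by at most $C$ paths of $\Gamma$ in $H$, each with at most $c\sqrt n/2$ vertices. Suppose one of them meets $B(f,r)$. Let $\alpha$ be its part between the first and last visits to the ball, and let $\sigma$ be a shortest path in $H$ with the same ends. Then $|\sigma|\le\min(2r,|\alpha|)$ and $|\alpha|+|\sigma|+1\le c\sqrt n$, so $|\alpha|<K_0r$. Hence $|X(\xi)\cap B(f,r)|\le C(K_0r+1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:surgery}]
Choose $\theta_0>0$ with $2\theta_0<\min(\theta,1/(2k))$ and $3L\sqrt{A\theta_0}<1/2$. Define $\theta_1$ by $3L\sqrt{A\theta_1}=\theta_0$.

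\emph{Step 1: the set $U$.} The set $W$ is connected and has at most $Ac\sqrt n$ vertices. The symmetric difference of $\alpha$ and $\sigma$ has even degrees in $G^*$. It therefore equals $\partial R$ for some $R\subset V$, and we may take $p(R)\le1/2$. By \eqref{eq:iso}, $p(R)\le Ac^2$. Every precinct has $p(v)\le3/4$, because $\dev(\xi)\le1/2$. Applying \eqref{eq:iso} to $\{v\}$ or its complement then gives $p(v)\le3A^3/n$. For small $c$ we thus have
\[
A|W|\le\sqrt n,\qquad p(W\cup R)\le\tfrac12,\qquad|\partial(W\cup R)|\le\tfrac12\sqrt{\theta_0n/A}.
\]

Call the connected components of the sets $D_i\setminus W$ \emph{fragments}. An edge that leaves a fragment belongs to $\Gamma$ or ends in $W$. Hence the fragments $F$ satisfy $\sum_F|\partial F|\le3L\sqrt n$. If $p(F)\le s\le1/2$, then $p(F)\le\sqrt{As/n}\,|\partial F|$ by \eqref{eq:iso}. Therefore
\begin{equation}\label{eq:small}
\sum_{F:\,p(F)\le s}p(F)\le3L\sqrt{As}.
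\end{equation}
No edge of $\partial R$ lies within a fragment, so each fragment is contained in $R$ or disjoint from it. By \eqref{eq:small}, some fragment $F_0$ disjoint from $R$ has $p(F_0)>\theta_0$.

Consider the adjacency graph of the fragments disjoint from $R$. Let $S_j$ be the union of those within distance $j$ of $F_0$. The edges of $\partial S_j$ that do not end in $W\cup R$ belong to $\Gamma$, and they form disjoint sets for different $j$. So there is $j\le M_0:=\lceil2L\sqrt{A/\theta_0}\,\rceil$ with $|\partial S_j|\le\sqrt{\theta_0n/A}$. Since $p(S_j)>\theta_0$, the set $S_j$ violates \eqref{eq:iso}. By Assumption~\ref{as:map}(ii), $p(S_j)>1/2$ and $S_j$ contains a border precinct. Applying \eqref{eq:iso} to the complement gives $p(V\setminus S_j)\le\theta_0$.

Within $S_j$, select all fragments with $p(F)>\theta_1$ and one fragment containing a border precinct. For each of these, also select a shortest chain of fragments joining it to $F_0$. This selects at most $M:=(1/\theta_1+1)(M_0+1)$ fragments. Let $O$ be their union and put $U=V\setminus O$. Then $O$ is connected and contains a border precinct. Also $W\cup R\subset U$, and $p(U)\le2\theta_0$ by \eqref{eq:small}.

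We record three consequences.
\begin{itemize}
\item Every district meets $O$, since $p(D_i)\ge1/(2k)$. A fragment in $U$ is therefore not a whole district, and so it is adjacent to $W$. Hence $U$ is connected.
\item Every edge of $\partial U\setminus\Gamma$ has an endpoint in $W$.
\item Every edge of $\alpha$ has an endpoint in $U$, since it lies in $\partial R$ or in $\sigma$.
\end{itemize}

\emph{Step 2: reconnecting the districts near $W$.} The districts are connected. So there are at most $M$ paths $\Pi_a$, each lying in one district and joining two different fragments of $O$ through $U$, that link up the fragments of $O\cap D_i$ for every $i$. Call their first and last edges \emph{terminal}. Terminal edges join $O$ to $W$.

We claim that these paths can be replaced by paths with the same terminal edges, whose interior vertices lie in $U$ within distance $r_1:=A(M+1)$ of $W$, and such that paths of different districts are still disjoint. This is a routing problem in a disc, of the kind studied in \cite{RS}, and we solve it directly. We may assume that there is at least one path.

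Contract $O$ to a vertex $z$ and delete loops, obtaining a plane graph $\widehat G$. Each $\Pi_a$ becomes a cycle through $z$. For a face $f$ of $\widehat G$, let $h_a(f)\in\{0,1\}$ indicate the side of $\Pi_a$ on which it lies. A face not incident with $z$ is a face of $G$ with no vertex in $O$. Because $O$ contains a border precinct, such a face is inner and has at most $A$ vertices.

Let $T\subset\widehat G$ consist of a spanning tree of $W$ and all terminal edges. Call the faces of $T$ \emph{sectors}. By Euler's formula there are as many sectors as terminal edges. Every cycle of $T$ passes through $z$, so every sector is incident with $z$. Each sector $\Sigma$ therefore contains exactly one of the angles between consecutive terminal edges at $z$. It follows that $h_a$ takes a single value $h_a^\Sigma$ on the faces in $\Sigma$ that are incident with $z$. Put
\[
I_a^\Sigma=\{\text{faces $f$ of }\widehat G:h_a(f)\ne h_a^\Sigma\},\qquad
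t_a^\Sigma=A\cdot\#\{b:I_b^\Sigma\subset I_a^\Sigma\}\le AM .
\]
Suppose $\Pi_a$ and $\Pi_b$ belong to different districts. They meet only at $z$, so $h_b$ is constant on one side of $\Pi_a$. Thus one of the four values of $(h_a,h_b)$ is never taken, while $(h_a^\Sigma,h_b^\Sigma)$ is taken. Hence $I_a^\Sigma$ and $I_b^\Sigma$ are disjoint or nested. They are not equal, since $\Pi_a\neq\Pi_b$.

Define the \emph{depth} of a face as the least $G$-distance to $W$ among its vertices other than $z$. For a face $f$ in the sector $\Sigma$, set
\[
h_a'(f)=\begin{cases}h_a(f)&\text{if $f$ has depth at most }t_a^\Sigma,\\ h_a^\Sigma&\text{otherwise.}\end{cases}
\]
Let $\Pi_a'$ be the set of edges across which $h_a'$ changes. All its degrees are even. Around $z$ and around each vertex of $W$ we have $h'_a=h_a$, so $\Pi_a'$ and $\Pi_a$ have the same edges at these vertices. In particular, $\Pi_a'$ contains a cycle through the two terminal edges of $\Pi_a$. This cycle gives the new path.

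Let $u\in U\setminus W$ lie on $\Pi_a'$. All faces at $u$ belong to one sector, which we drop from the notation. One of them, say $f_a$, belongs to $I_a$ and has depth at most $t_a$. This face is not incident with $z$, so
\[
\dist_G(u,W)\le t_a+A\le r_1 .
\]
Suppose that $u$ also lies on $\Pi_b'$, for a different district, and define $f_b$ likewise. If $I_a\cap I_b=\emptyset$, then both $h_a$ and $h_b$ differ between $f_a$ and $f_b$. So $u$ lies on $\Pi_a$ and on $\Pi_b$, which is impossible. Otherwise we may assume $I_a\subsetneq I_b$, so that $t_b\ge t_a+A$. A face at $u$ outside $I_b$ would again put $u$ on both $\Pi_a$ and $\Pi_b$. Hence all faces at $u$ belong to $I_b$, and all have depth at most $\dist_G(u,W)\le t_b$. Then $h_b'$ is constant around $u$, contrary to $u\in\Pi_b'$. This proves the claim.

\emph{Step 3: the new plan.} Keep the labels on $O$, and give each new path the label of its district. Every label class is now non-empty and connected. Each component $Q$ of the unlabeled vertices will receive a single label that occurs among its neighbors, so the result is a plan $\xi'$ satisfying (a).

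An edge outside $E_\sigma$ is of one of three kinds. It lies within $O$, and its status does not change. Or it lies within some $Q$, and it is not in $\Gamma'$. Or it joins some $Q$ to $O$, and then it belongs to $\Gamma$. This proves (b).

Give $Q$ the label that occurs most often at the $O$-ends of its edges of the third kind. If it has no such edges, use any neighboring label. Then $Y$ contains at least a fraction $1/k$ of the edges of $\Gamma\setminus E_\sigma$ that have an endpoint in $U$. By Step 1, these edges include $\alpha\setminus E_\sigma$ and $\partial U\setminus E_\sigma$. This proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:circuit}}

We need two lemmas. The first provides the recursive dissection, and the second lets us recognize plans by local rules. Their proofs follow that of the theorem.

A \emph{$\kappa$-region} is a non-empty set of vertices of $H$ that is an intersection of at most $\kappa$ sets, each a ball or the complement of a ball.

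\begin{lemma}\label{lem:regions}
For each $K$ there is $\kappa$ with the following property. Let $\rho\ge2$ be a power of two. Let $X\subset V(H)$ be a non-empty union of at most $K$ connected sets that satisfies \eqref{eq:sparse}. Then there is a binary tree of $\kappa$-regions with root $V(H)$ such that
\begin{enumerate}[(a)]
\item every region that is not a leaf is the disjoint union of its two children;
\item in every region, at most $\kappa$ points of $X$ have a neighbor outside the region;
\item every leaf contains at most $\kappa\rho$ points of $X$.
\end{enumerate}
\end{lemma}

To state the second lemma, we express tallies as sums along the boundary, as in \cite{PP}. Fix a spanning tree of $G$ with root $v_0$. For an antisymmetric $\ZZ^k$-valued function $g$ on oriented edges, let $\varphi_g(v)$ be the sum of $g$ along the tree path from $v_0$ to $v$. Given a list of at most $3k$ \emph{first edges}, let $\Phi(g)$ consist of the vectors $\varphi_g(u)$ at the endpoints $u$ of these edges, together with the matrix $\sum_v\varphi_g(v)q(v)^{\mathsf T}$. The map $\Phi$ is linear, so it is a sum of contributions of single edges. Each contribution has bounded dimension, and its entries are at most $P\|g\|_\infty$ in absolute value.

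We use at most $3k$ arc indices $a$, each with a left label $i_a$ and a right label $j_a\ne i_a$. An \emph{annotation} leaves each edge blank or gives it four items: an index $a$, a direction in $G^*$, a position in $\{1,\dots,|E|\}$, and a running sum of contributions to $\Phi$. If $u$ is the left and $v$ the right endpoint of such an edge, we put $g(u,v)=\unit_{j_a}-\unit_{i_a}$, where $\unit_i$ is the $i$th unit vector. On blank edges $g=0$. The labels $i_a$ at $u$ and $j_a$ at $v$ also define a record. There are polynomially many ways to annotate one edge.

A \emph{frame} specifies the labels $i_a,j_a$, a set of nodes consisting of the outer face and at most $3k$ inner faces, and the annotations of all edges at the nodes. For each index we require that exactly one edge leaves a node and exactly one edge enters a node. The former is the first edge of that index. It must have position $1$, and its running sum must be its own contribution. There are polynomially many frames.

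Given a frame, an annotation is \emph{admissible at an inner face $f$} if it agrees with the frame on the edges of $f$ and, unless $f$ is a node, one of the following holds.
\begin{itemize}
\item All edges of $f$ are blank.
\item Exactly two are not blank, one entering $f$ and one leaving it. They have the same index, the position increases by one, and the running sum increases by the contribution of the leaving edge.
\end{itemize}
The annotation is \emph{admissible} if it is admissible at every inner face. Using the nodes and arcs of Appendix~\ref{app:regular}, we see that the record of every plan comes from an admissible annotation for some frame.

\begin{lemma}\label{lem:frame}
Consider two admissible annotations for the same frame. If the first gives the record of a plan, then the second gives the record of a plan with the same tally.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:circuit}]
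We may assume $K\ge6k$, so that Lemma~\ref{lem:regions} applies to $X(\xi)$ for every $(K,\rho)$-sparse plan. There are $n^{O(\kappa)}$ $\kappa$-regions. Assign each edge, with its variables, to one inner face incident with it.

Fix a frame. Let $R$ be a $\kappa$-region, and let $\beta$ annotate the edges between $R$ and $V(H)\setminus R$, with at most $A\kappa$ of them non-blank. A \emph{filling} of $(R,\beta)$ is an annotation of all edges of the faces in $R$ that agrees with $\beta$ and is admissible at those faces. We create an OR gate $[R,\beta]$ on the variables assigned to $R$. It has two kinds of inputs.
\begin{enumerate}[(1)]
\item The conjunctions $[R_1,\beta_1]\wedge[R_2,\beta_2]$, where $R$ is the disjoint union of $R_1$ and $R_2$, and $\beta,\beta_1,\beta_2$ agree wherever two of them are defined.
\item One conjunction for each filling in which at most $\kappa\rho$ faces of $R$ have a non-blank edge. For each edge assigned to $R$, it fixes the entry of the record. It also requires $m_e<a_e$ if the edge is non-blank and $m_e<a_e'$ if it is blank.
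\end{enumerate}
A comparison of $m_e$ with a constant has a decomposable circuit of polynomial size, which reads the bits in order. Disjoint regions have disjoint variables, so the whole circuit is decomposable.

The fillings in (2) can be listed quickly. Positions decrease when a non-blank edge is followed backwards, so one eventually reaches an edge prescribed by $\beta$ or by the frame. A filling is therefore obtained by following the prescribed edges forwards and choosing an exit at each non-node face of $R$ that is entered. At most $\kappa\rho$ choices are made, so there are at most $A^{\kappa\rho}$ outcomes. This gives the stated running time.

Compatible fillings of $R_1$ and $R_2$ combine to a filling of $R$. By induction on $|R|$, the models of $[R,\beta]$ are the records of some set of fillings, each paired with all permitted values of the $m_e$. At the root $[V(H),\emptyset]$ these fillings are admissible annotations. Conversely, take a sparse plan with an admissible annotation for this frame, and the tree of Lemma~\ref{lem:regions} for $X(\xi)$. By (b), each region is left by at most $A\kappa$ non-blank edges of $H$. By (c) and (2), the gates at the leaves accept the plan. By (a) and (1), so does the root.

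Finally, for each frame find one model of its root, if there is any. Keep the frame if this model contains the record of a plan with tally $\tau$. By Lemma~\ref{lem:frame}, this holds for all models of the root or for none. The OR of the roots that are kept is the required circuit.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
Positions rule out closed walks that avoid the nodes. So in an admissible annotation the edges with index $a$ form one strand, from the prescribed first edge to the prescribed last edge. The interiors of these strands avoid the nodes and each other.

Let $g,g'$ be the edge functions of the two annotations, let $\Gamma,\Gamma'$ be their sets of non-blank edges, and let $\xi$ be the plan given by the first. Both $\Phi(g)$ and $\Phi(g')$ equal the total of the running sums on the last edges, so $\Phi(g)=\Phi(g')$.

The sum of $g'$ around any face is zero. At a node this holds because $g'=g$ there, and elsewhere because a strand that enters the face also leaves it. Hence $g'$ is the gradient of $\varphi'=\unit_{\xi(v_0)}+\varphi_{g'}$. Since $\Phi(g')=\Phi(g)$, we have $\varphi'=\unit_{i_a}$ at the left endpoint and $\varphi'=\unit_{j_a}$ at the right endpoint of the first edge of strand $a$. This persists along the strand, since the left endpoints of consecutive edges are joined by blank edges around their common face, and likewise the right endpoints.

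The function $\varphi'$ is constant on each component of $G-\Gamma'$, and each component contains an endpoint of an edge of $\Gamma'$. Thus $\varphi'(v)=\unit_{\xi'(v)}$ for a labeling $\xi'$ whose record is that of the second annotation. Its tally equals that of $\xi$, because $\Phi(g')=\Phi(g)$.

The graphs $\Gamma$ and $\Gamma'$ are subdivisions of the same multigraph, so both have cycle rank $k-1$. Hence $G-\Gamma'$ has $k$ components. All $k$ labels occur among the $i_a$ and $j_a$, so each label occupies exactly one component, and $\xi'$ is a plan.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regions}]
All distances are taken in $H$. We use the following packing bound twice. Let $t\ge1$ be an integer, and let $S\subset X$ have pairwise distances greater than $2t$. Then
\begin{equation}\label{eq:packing}
|S|\le K+\frac1t\,\big|\{y\in X:\dist(y,S)\le t\}\big| .
\end{equation}
Indeed, the balls $B(u,t)$ with $u\in S$ are disjoint. If $u$ lies in one of the given connected sets with more than $t$ points, its ball contains at least $t$ points of $X$. Each of the other connected sets contains at most one point of $S$.

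\emph{Choice of the balls.} The \emph{scales} are $\rho,2\rho,4\rho,\dots$, up to the first that is at least the diameter of $H$. For each scale $r$, take a maximal subset of $X$ with pairwise distances greater than $r$. For each of its points $v$ we shall choose an integer $s\in[r,2r)$, and call $B(v,s)$ a ball of scale $r$. The balls of each scale then cover $X$.

Say that $B(v,s)$ \emph{passes within $t$ of $y$} if $|\dist(v,y)-s|\le t$. Put $K_1=60K$, and let $\Theta$ be a large power of two depending on $K$. We choose the radii so that:
\begin{enumerate}[(T1)]
\item for every integer $1\le t\le r$, a ball of scale $r$ passes within $t$ of at most $K_1t$ points of $X$;
\item for every $y\in X$ and $t\in\{1,2,4,\dots\}$, at most one ball of scale at least $\Theta t$ passes within $t$ of $y$.
\end{enumerate}
By \eqref{eq:packing} and \eqref{eq:sparse}, at most $39K$ centers of scale $r'$ lie within distance $18r'$ of any point. Use this for the scales $r\le r'<16\Theta r$, and (T2) with $t=16r$ for the larger ones. For any family satisfying (T2), any scale $r$ and any $y\in X$, we find that
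\begin{equation}\label{eq:few}
\text{at most }\kappa_0:=1+39K\log_2(16\Theta)\text{ balls of scale at least $r$ pass within $16r$ of $y$.}
\end{equation}

We choose the radii one at a time, in order of decreasing scale. Let $v$ be the next center and $r$ its scale. There are $r$ candidates for $s$.

Condition (T1) involves only $X\cap B(v,3r)$, which has at most $3Kr$ points. Each $s$ that violates it is the midpoint of an interval $[s-t,s+t]$ that contains $\dist(v,y)$ for more than $K_1t$ of these points $y$. Select disjoint intervals $[s_i-t_i,s_i+t_i]$ among these greedily, longest first. Every violating $s$ is within $2t_i$ of some $s_i$. So at most $5\sum_it_i\le15Kr/K_1=r/4$ candidates violate (T1).

A new violation of (T2) requires a power of two $t\le r/\Theta$ and a point $y\in X$ such that the new ball and an earlier ball both pass within $t$ of $y$. Then $\dist(v,y)\le3r$, so the earlier ball passes within $4r$ of $v$. By \eqref{eq:few}, at most $\kappa_0$ earlier balls do so. Fix one of them and fix $t$. Among the points of $X$ that it passes within $t$ of, take a maximal set $S$ with pairwise distances greater than $2t$. By \eqref{eq:packing} and (T1), $|S|\le K+2K_1$. A violating $s$ satisfies $|s-\dist(v,u)|\le3t$ for some $u\in S$, which allows at most $7t|S|$ values. Summing over $t$ and the earlier balls, at most $14\kappa_0(K+2K_1)r/\Theta$ candidates violate (T2). This is at most $r/4$ for large $\Theta$, because $\kappa_0$ is logarithmic in $\Theta$. So a valid radius exists.

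\emph{The tree.} Start with $V(H)$ and go through the balls in the same order. Whenever the current ball divides a current leaf that meets $X$ into two non-empty parts, make these parts its children. This gives (a). A final leaf that meets $X$ lies in a ball of scale $\rho$, so it contains at most $2K\rho$ points of $X$. This gives (c).

Let $R$ be created by a ball of scale $r$. This is not the top scale, since a ball of the top scale is all of $V(H)$. Take a point $y\in X$ in the parent of $R$, and a ball $B_0$ of scale $2r$ containing $y$. The parent lies in $B_0$, and $B_0\subset B(y,8r)$. The set $R$ is an intersection of one constraint for each ball processed so far. Keep only the constraints of balls that pass within $16r$ of $y$. These include $B_0$, and by \eqref{eq:few} there are at most $\kappa_0$ of them. Every other constraint is constant on $B(y,8r)$ and holds on $R$, so it is redundant. Thus $R$ is a $\kappa_0$-region.

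If a point of $X\cap R$ has a neighbor outside $R$, then one of the retained balls passes within $1$ of that point. By (T1) there are at most $\kappa_0K_1$ such points. The lemma follows with $\kappa=\lceil\kappa_0K_1\rceil$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

As in \cite{NDS}, we make the measure concentrate on solutions of a Hamiltonicity problem. Here the concentration comes from supercritical patches of the grid. We use two published results. Deciding whether a finite induced subgraph of $\ZZ^2$ has a Hamiltonian cycle is NP-complete \cite{IPS}. For $x>1/\mu$, the self-avoiding walks that join opposite corners of a lattice square of side $S$ and stay inside it have total weight $\sum_\gamma x^{|\gamma|}\ge e^{cS^2}$, for some $c>0$ and all large $S$ \cite{Madras}. Constants in this subsection may depend on $x$ and $\delta_0$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
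\emph{Walks with weight $1/20$ per edge.} The self-avoiding walks of length at least $j$ from a given point have total weight at most $\frac54\,5^{-j}$. A \emph{bridge of span $\ell$} \cite{MS} is a self-avoiding walk from the origin whose first coordinate lies in $(0,\ell]$ after time zero and equals $\ell$ at the end. Let $B_\ell$ be the total weight of these bridges. Then
\begin{equation}\label{eq:bridge}
20^{-\ell}\le B_\ell\le2\cdot5^{-\ell},\qquad B_{\ell+\ell'}\le2B_\ell B_{\ell'} .
\end{equation}
The last bound follows by cutting at the first and last visits to column $\ell$. A self-avoiding walk whose ends are at sup-distance at least $\ell$ contains a rotated bridge of span $\ell$. So such walks from a given point have total weight at most $7B_\ell$.

Bridges of span $m$ and length at most $2m$ carry at least half of $B_m$, and their heights stay in $[-m,m]$. For some $h$, those ending at height $h$ have weight at least $B_m/(4m+2)$. Concatenate $2m$ of them, reflecting every second one. With $\ell=2m^2$, this gives bridges to $(\ell,0)$ whose heights stay in $[-2m,2m]$. We call these bridges \emph{narrow}. By \eqref{eq:bridge} their total weight is at least $B_\ell\,(8m+4)^{-2m}$.

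\emph{The instance.} Let $\mathcal K_0$ be a connected induced subgraph of $\ZZ^2$ with a large number $t_0$ of vertices. Translate it so that the leftmost vertex of its top row is $(0,-2)$. Any Hamiltonian cycle must use the edge from $(0,-2)$ to $(1,-2)$. Put $T=t_0^2$. Let $\mathcal K$ be the subgraph induced by $\mathcal K_0$, the points $(0,-1)$ and $(1,-1)$, and the row $\{-T,\dots,T\}\times\{0\}$. A Hamiltonian path of $\mathcal K$ must join $(-T,0)$ to $(T,0)$, entering $\mathcal K_0$ at $(0,-2)$ and leaving at $(1,-2)$. So it exists if and only if $\mathcal K_0$ has a Hamiltonian cycle.

Let $t=|\mathcal K|$, and put
\[
m=t^4,\qquad S=t^6,\qquad\ell=2m^2=2t^8,\qquad\Delta=\ell+2S+7,\qquad M=T\Delta+S+3 .
\]
Let $G$ be the square grid for which $H=[-M,M]^2\cap\ZZ^2$. For $z\in\mathcal K$, the \emph{patch} at $z$ is $\Delta z+[-S,S]^2$. Edges of $H$ within a patch have weight $x$, and all other edges have weight $1/20$. The cut sets of plans are exactly the simple cycles of $G^*$.

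A \emph{pattern} is a vertex-disjoint union of paths in a patch, each with at least one edge and with both ends on the boundary of the patch. Let $Q$ be the total weight of all patterns in one patch, including the empty one. By \cite{Madras}, $Q\ge e^{ct^{12}}$.

\emph{A lower bound on $Z(\delta)$.} Suppose that $\mathcal K$ has a Hamiltonian path. Around each patch, let ring $j$ be the lattice square of sup-radius $S+j$, for $j=1,2,3$. Form a curve that enters from the outer face at $(-M,0)$, passes the patches in the order of the Hamiltonian path, and leaves at $(M,0)$. At each patch it follows ring 3 from the midpoint of one side to the midpoint of another. Between patches it uses a narrow bridge and one further step. These pieces do not overlap, since $2m\le S$.

Any pattern can be spliced into this curve with $O(S)$ extra edges. Extend each path end outwards to ring 1. Join the resulting points in consecutive pairs along ring 1. This yields disjoint cycles, each containing an edge of ring 1. Two disjoint cycles that contain opposite sides of a unit square can be merged by exchanging these sides for the other two. In this way, merge each of our cycles with ring 2. The edges at the corners of ring 2 are not affected, and one of them is opposite an edge of the curve on ring 3. One more exchange merges the result with the curve.

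We obtain a simple cycle of $G^*$, from which the patterns and bridges can be recovered. It stays within $O(t_0\Delta)$ of the horizontal axis, so the deviation is $O(t_0/T)\le\delta_0$. Hence, for all $\delta\ge\delta_0$,
\begin{equation}\label{eq:lower}
Z(\delta)\ge Q^tB_\ell^{\,t-1}e^{-O(t^7)} .
\end{equation}

\emph{An upper bound for the other plans.} Let $\Gamma$ be the cut set of a plan with deviation at most $1/2$. It is not contained in one patch, so its edges in each patch form a pattern. Delete its two edges at the outer face or, if it has none there, one edge outside the patches. There are polynomially many choices for the deleted edges, and a path in $H$ remains. The \emph{itinerary} of the plan is the list of patches that this path visits, without immediate repetitions.

The rest of the path, outside the patterns, splits at patch vertices into excursions. If any patch is visited, these can be oriented to start with distinct edges among the $O(tS)$ edges that leave patches. All possible collections of excursions therefore have total weight $e^{O(t^7)}$. The same bound covers a path that visits no patch.

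If the itinerary is not a Hamiltonian path of $\mathcal K$, one of three cases occurs.
\begin{enumerate}[(1)]
\item Some patch is missed. These plans have total weight at most $Q^{t-1}e^{O(t^7)}$.
\item At least $t$ excursions join different patches. The ends of each are at sup-distance at least $\ell$. Summing separately over $t$ of them bounds the weight by $Q^tB_\ell^{\,t}e^{O(t^7)}$.
\item Exactly $t-1$ excursions join different patches, and one of them joins patches that are not adjacent in $\mathcal K$. That excursion has length at least $2\ell$. The weight is at most $Q^tB_\ell^{\,t-2}\,25^{-\ell}e^{O(t^7)}$.
\end{enumerate}
By \eqref{eq:bridge} and $Q\ge e^{ct^{12}}$, each of these bounds is at most $Q^tB_\ell^{\,t-1}e^{-c't^8}$ for some $c'>0$. Compare this with \eqref{eq:lower}. If $\mathcal K$ has a Hamiltonian path, the itinerary of a sample from $\pi_\delta$ is one with probability $1-o(1)$, uniformly in $\delta\in[\delta_0,1/2]$.

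Now run the assumed sampler for each of the polynomially many values of $\lfloor\delta P\rfloor$. Accept if some itinerary is a Hamiltonian path. This procedure never accepts a negative instance, and it accepts a positive one with probability at least $3/4-o(1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:flip}}

\begin{proof}
Draw the precincts as the unit squares of $[0,N]^2$, with the given corner at the origin. The corner precinct shares its label with a neighbor both before and after it is relabeled. Its two neighbors therefore have different labels. So the boundary is a self-avoiding lattice path that starts at $(1,0)$ or $(0,1)$.

Let $[0,u]\times[0,v]$ be the smallest box of this form that contains the path. The precincts outside the box all lie in one district, so $uv\ge0.45N^2$. The length of the path is at least $u+v-1\ge4N/3-1$. A straight cut gives $Z(\delta)\ge2e^{-bN}$. The plans at which the corner can be relabeled thus have probability at most
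\[
2e^{bN}\sum_{j\ge4N/3-1}(3e^{-b})^j\le C_b\,e^{-(b-4\log3)N/3}\le C_b\,e^{-N/5}.
\]
Stationarity and a union bound over the $T$ steps complete the proof.
\end{proof}

\end{document}
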